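# Exchangeable SNML in Every Dimension: A Classification for Polyhedral Exponential Families with Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction under logarithmic loss against a regular canonical exponential family with a Lebesgue density on $\mathbb R^d$. Sequential normalized maximum likelihood (SNML) is known to be minimax optimal, and to agree with Bayesian prediction under Jeffreys prior, exactly when it is exchangeable. The families with this property have been listed for $d=1$. We list them for every $d$ when the natural parameter space is a polyhedron. Up to affine equivalence, their log-partition functions are sums of logarithms plus a matrix-fractional term. With no assumption on the shape of the parameter space, the same list consists of the families for which SNML is exchangeable after every virtual initial sample, however small its weight. The list has order $d^3$ free parameters. For each $d\ge3$ it contains families whose members are not all affine images of one another.

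## 1 Introduction

In online prediction under logarithmic loss, a forecaster who has seen $x^{n-1}=(x_1,\dots,x_{n-1})$ announces a density $q(\cdot\mid x^{n-1})$ and then pays $-\log q(x_n\mid x^{n-1})$. The regret is the excess of the total loss over that of the best expert in hindsight. Our experts are the i.i.d. laws of a canonical exponential family,
$$p_\theta(x)=h(x)\exp(\theta\cdot x-A(\theta)),\qquad x\in\mathbb R^d .$$
Normalized maximum likelihood (NML) minimizes the worst-case regret [Shtarkov, 1987], but in general it depends on the horizon. SNML and Bayesian prediction do not, so it is natural to ask when they are optimal.

Hedayati and Bartlett [2012] proved that SNML equals NML if and only if SNML is exchangeable, and that this is also the condition for a Bayesian strategy to be optimal. The prior is then Jeffreys prior. They later extended the result to other regular parametric models [Hedayati and Bartlett, 2017]. These theorems do not say which families satisfy the condition. Bartlett et al. [2013] answered that question for $d=1$: the families are the Gaussian, the gamma, and the Tweedie family of order $3/2$. Higher dimensions were left open, and Harremoës [2018] remarks that the corresponding problem for saddlepoint approximations leads to complicated partial differential equations.

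We give an answer in every dimension for families that have a Lebesgue density and an open, polyhedral natural parameter space. For these, SNML is exchangeable if and only if, after an affine change of coordinates,
$$A(\eta,w)=-\sum_{i=1}^r a_i\log\eta_i+\tfrac12\,w^{\mathsf T}\Big(Q_0+\sum_{i=1}^r\eta_iQ_i\Big)^{-1}w ,$$
with $a_i>0$ and positive semidefinite matrices $Q_i$. Every interval is a polyhedron, so this contains the one-dimensional classification for regular families with densities. Polyhedrality can be replaced by a requirement on the game, namely that SNML be exchangeable after initial samples of arbitrarily small weight. We do not treat carriers with atoms, such as the Tweedie family. Nor do we list the non-polyhedral families that become exchangeable only above a positive weight. Section 4 shows that such families exist.

Several ingredients come from earlier work. The reduction of exchangeability to the constancy of a Laplace integral is due to Bartlett et al. [2013]. That integral normalizes a saddlepoint approximation for a dual family [see Harremoës, 2018; Letac, 2022]. Exactness of such approximations was settled on the line by Blæsild and Jensen [1985]. Barndorff-Nielsen and Blæsild [1988] built multivariate models by combining gamma, inverse Gaussian and Gaussian laws, and the Jeffreys posteriors of our families are combinations of that kind. Our use of cumulants of log-concave densities follows Bubeck and Eldan [2015], and our comparison of a Hessian with the shape of its domain follows Nesterov and Nemirovskii [1994]. One volume estimate rests on a theorem of Bárány and Larman [1988] and parallels a result of Vernicos [2013] on Hilbert geometries.

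## 2 Definitions and Notations

Throughout, $h$ is a nonnegative, finite, locally integrable Borel function, each $p_\theta$ is a Lebesgue density, and $\Theta=\{A<\infty\}$ is nonempty and open. We call this a *regular family*.

Let $M$ be the interior of the convex support, and let $\phi$ be the convex conjugate of $A$. The function $A$ is real-analytic with positive definite Hessian $A''$, and $\nabla A$ maps $\Theta$ diffeomorphically onto $M$. Since hyperplanes have no mass, $\phi$ is finite exactly on $M$ [see Barndorff-Nielsen, 1978, chaps. 7–9]. Outcomes range over $\{x\in M:h(x)>0\}$, and we identify densities that agree almost everywhere. Put
$$D(\mu,\theta)=\phi(\mu)+A(\theta)-\theta\cdot\mu,\qquad J(\theta)=\sqrt{\det A''(\theta)} .$$
Thus $D(\mu,\theta)$ is the Kullback–Leibler divergence from the member with mean $\mu$ to $p_\theta$, and $J\,d\theta$ is Jeffreys prior. A *polyhedron* is an intersection of finitely many open half-spaces, with $\mathbb R^d$ allowed.

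**Definition 1 (Regret).** *A game is specified by a weight $t>0$ and a point $\mu_0\in M$. In this game the regret of a strategy $q$ on $x^n$ is $\log(L_n(x^n)/q(x^n))$, where*
$$L_n(x^n)=\sup_{\theta\in\Theta}e^{-tD(\mu_0,\theta)}p_\theta(x^n).$$

If $\mu_0$ is the average of $t$ initial observations, this is the conditional regret of Hedayati and Bartlett [2012], up to an additive constant. A real $t$ represents a virtual initial sample, that is, a conjugate luckiness function [see Grünwald, 2007, chap. 11]. With $\mu_n=(t\mu_0+\sum_{i\le n}x_i)/(t+n)$, collecting the terms in $\theta$ gives
$$e^{-tD(\mu_0,\theta)}p_\theta(x^n)=L_n(x^n)\,e^{-(t+n)D(\mu_n,\theta)}.\tag{1}$$

**Definition 2 (Strategies).** *NML with horizon $n$ has joint density $L_n/Z_n$, where $Z_n=\int L_n$. SNML predicts $x_n$ with density proportional to $L_n(x^{n-1},x_n)$. The Jeffreys strategy is the mixture of the $p_\theta$ under the prior proportional to $e^{-tD(\mu_0,\theta)}J(\theta)$. A strategy is defined if its normalizing integrals are finite, and exchangeable if all its joint densities are symmetric.*

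**Definition 3 (Balanced).** *For $\rho>0$ and $t>0$, let*
$$W(\mu,\rho)=\int_{\{\theta:D(\mu,\theta)\le\rho\}}J\,d\theta,\qquad V(\theta,\rho)=\frac{\operatorname{vol}\{\mu:D(\mu,\theta)\le\rho\}}{J(\theta)},$$
$$C(t,\mu)=\int_\Theta e^{-tD(\mu,\theta)}J(\theta)\,d\theta,\qquad C^*(t,\theta)=\frac1{J(\theta)}\int_Me^{-tD(\mu,\theta)}d\mu .$$
*The family is balanced if $V$ does not depend on $\theta$.*

The functions $C$ and $C^*$ are the Laplace–Stieltjes transforms of $W$ and $V$. The first may be infinite. The second is finite because $D(\cdot,\theta)$ is convex and coercive. Lemma A.1 shows that in a balanced family $W$ and $C$ do not depend on $\mu$, and we then write $W(\rho)$, $C(t)$ and $C^*(t)$.

**Definition 4 (Normal form).** *A normal form is a function*
$$-\sum_{i=1}^ra_i\log\eta_i+\tfrac12w^{\mathsf T}Q(\eta)^{-1}w,\qquad Q(\eta)=Q_0+\sum_{i=1}^r\eta_iQ_i,\tag{2}$$
*on $(\eta,w)\in(0,\infty)^r\times\mathbb R^k$. Here $r+k=d$, each $a_i>0$, and $Q_0,\dots,Q_r$ are positive semidefinite with positive definite sum. Two functions are affinely equivalent if one is obtained from the other by an invertible affine change of the argument and the addition of an affine function.*

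Affine equivalence of log-partition functions amounts to an invertible affine map of the outcomes. It preserves $W$, $V$, $C$ and $C^*$.

## 3 Main Results

Theorem 3.1 turns exchangeability into a condition on Lebesgue volumes in the mean space. Theorem 3.2, our main result, solves that condition, and Corollary 3.3 gives versions in terms of the support. Theorem 3.4 shows how many solutions there are.

In the first theorem, the equivalence of (a) and (b) is that of Hedayati and Bartlett [2012], here for real weights. We will use condition (c).

**Theorem 3.1.** *For a regular family and a game $(t,\mu_0)$, the following are equivalent.*

*(a) SNML is defined and exchangeable.*

*(b) The Jeffreys strategy is defined and equals NML at every horizon.*

*(c) The family is balanced and $C(t,\mu_0)<\infty$.*

*In that case the three strategies coincide, and the minimax regret is $\log(C(t)/C(t+n))$.*

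**Proof.** Assume (c). By Lemma A.1 and (1), the Jeffreys strategy has joint density $L_n\,C(t+n)/C(t)$. It therefore equals NML. Its conditional densities are proportional to $L_n$, so it also equals SNML. This gives (a), (b) and the value of the regret.

Under (a), the ratio of $L_n$ to the SNML density is symmetric and does not depend on $x_n$, so it is constant. This is the argument of Hedayati and Bartlett [2012, Theorem 3.1]. Hence under either (a) or (b), the densities $L_n/Z_n$ are the marginals of one process.

Each of these densities is $\prod_ih(x_i)$ times a positive finite function of $\sum_ix_i$. By the theorem of Diaconis and Freedman [1990], as stated in Hedayati and Bartlett [2012, Lemma 3.2], such a process is a mixture of the $p_\theta$ under a probability measure $\pi$ on $\Theta$. Put $\Pi=e^{tD(\mu_0,\cdot)}\pi$ and $m=t+n$. By (1),
$$\int e^{-mD(\mu,\theta)}\,\Pi(d\theta)=1/Z_n\tag{3}$$
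for $\mu$ in a subset of $M$ of positive Lebesgue measure.

We extend (3) to all of $M$. It says that the Laplace transform $\int e^{m(\theta\cdot\mu-A(\theta))}\Pi(d\theta)$ equals $e^{m\phi(\mu)}/Z_n$. Let $O$ be the interior of the convex set on which this transform is finite. By analyticity, (3) holds on $O\cap M$. Suppose $M$ contained a boundary point of $O$, and restrict the transform to a line joining that point to $O\cap M$. We would get a Laplace transform of a positive measure that continues analytically through an endpoint of its interval of convergence. Landau's theorem excludes this [Widder, 1941, chap. II, Theorem 5b]. So $M\subseteq O$.

Now let $f\ge0$ be continuous with compact support in $M$. As $n\to\infty$,
$$f_m(\theta):=(m/2\pi)^{d/2}\int f(\mu)e^{-mD(\mu,\theta)}d\mu\longrightarrow J(\theta)f(\nabla A(\theta))$$
locally uniformly. Outside a compact subset of $\Theta$ we have $D(\cdot,\theta)\ge1$ on the support of $f$. There $f_m\le O(m^{d/2}e^{-n})f_{t+1}$, and $f_{t+1}$ is $\Pi$-integrable by (3). Integrating (3) against $f$ and passing to the limit therefore gives
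$$\int J\,f(\nabla A)\,d\Pi=\kappa\int f\,d\mu=\kappa\int f(\nabla A)J^2\,d\theta,$$
where $\kappa=\lim(m/2\pi)^{d/2}/Z_n$ does not depend on $f$. Thus $\Pi=\kappa J\,d\theta$ with $\kappa>0$, and $C(t,\mu_0)=1/\kappa$. By (3), each $C(t+n,\cdot)$ is finite and constant. Lemma A.1 gives (c). ∎

**Theorem 3.2.** *For a regular family in any dimension, the following are equivalent.*

*(a) SNML is defined and exchangeable in every game.*

*(b) In every game, the Jeffreys strategy is defined and equals NML at every horizon.*

*(c) SNML is defined and exchangeable in some game, and $\Theta$ is a polyhedron.*

*(d) $A$ is affinely equivalent to a normal form (2).*

*In that case the minimax regret is $\log(C(t)/C(t+n))$, where, whatever the matrices $Q_i$,*
$$C(t)=\Big(\frac{2\pi}t\Big)^{k/2}\prod_{i=1}^r\sqrt{a_i}\;\Gamma(ta_i)\Big(\frac e{ta_i}\Big)^{ta_i}.\tag{4}$$

**Proof.** See the appendix.

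**Corollary 3.3.** *Suppose that SNML is defined and exchangeable for a regular family in some game.*

*(i) If the recession cone of $M$ is polyhedral and contains no line, then $A$ is affinely equivalent to a normal form.*

*(ii) If $M$ is a polyhedron containing no line, then the family is an affine image of $d$ independent gamma families with fixed shapes.*

*(iii) If $M=\mathbb R^d$, then the family is a Gaussian location family.*

**Proof.** See the appendix.

Theorem 3.2 does not assert that every function (2) is a log-partition function. The next result shows that, for large shapes, there is no further restriction on the matrices.

**Theorem 3.4.** *(i) For each $r$ and $k$ there is an $a_*$ such that every normal form with $\min_ia_i\ge a_*$ is the log-partition function of a regular family.*

*(ii) Two normal forms are affinely equivalent if and only if they differ by a permutation and positive rescaling of the $\eta_i$ and a simultaneous congruence $Q_i\mapsto BQ_iB^{\mathsf T}$ with $B$ invertible.*

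**Proof.** See the appendix.

A normal form has $r+(r+1)k(k+1)/2$ parameters, and the group in (ii) has dimension $r+k^2$. Maximizing over $r+k=d$, we find that the families of Theorem 3.2 depend, up to affine maps, on $\frac2{27}d^3+O(d^2)$ real parameters.

## 4 Examples

**Families without affine symmetry.** On $\mathbb R^2\times\mathbb R^2$, consider the densities proportional to
$$(s_1+s_2-|u|^2)\,e^{-\eta\cdot s+w\cdot u}\qquad\text{on }\{\min(s_1,s_2)>|u|^2/2\}.$$
Substituting $s_i\mapsto s_i+|u|^2/2$ gives
$$A=-2\log\eta_1-2\log\eta_2+\frac{|w|^2}{2(\eta_1+\eta_2)}+\text{const}.$$
So the Jeffreys strategy is exactly minimax in every game and at every horizon.

This is not explained by an affine group acting transitively on the family. If $Z$ is the standardized outcome, then $|\mathbb E(|Z|^2Z)|^2$ is an affine invariant of $p_\theta$, equal to $4(\nabla\log J)^{\mathsf T}(A'')^{-1}\nabla\log J$. For a normal form, (8) below shows that it equals
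$$4\sum_{i=1}^r\frac{\big(1+\frac12\eta_i\operatorname{tr}(Q(\eta)^{-1}Q_i)\big)^2}{a_i}.$$
For $r=2$, $k\ge1$ and $Q(\eta)=(\eta_1+\eta_2)I_k$, this varies with $\eta_1/\eta_2$. By Theorem 3.4, such examples exist in every dimension $d\ge3$.

**A family on the quadrant.** Removing $u$ from the previous example leaves the carrier $s_1+s_2$ on the positive quadrant, with $A=\log(\eta_1+\eta_2)-2\log(\eta_1\eta_2)$. The mixed derivative of $A$ is nonzero, so this is not a pair of independent gamma families. By Corollary 3.3(ii), SNML is not exchangeable in any game.

**Gamma mixtures of complex Gaussians.** Let $v_1,\dots,v_r$ span $\mathbb C^l$, where $l\ge1$, and put $\Sigma(x)=\sum_ix_iv_iv_i^*$. Take independent gamma variables $x_i$ of shape $a$. Given $x$, let $z$ be centered complex Gaussian with covariance $\Sigma(x)$. Exponential tilting gives a regular family with $M=(0,\infty)^r\times\mathbb C^l$ and
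$$A=-a\sum_i\log(\eta_i-|v_i^*w|^2).$$
Write $m_i=a/(\eta_i-|v_i^*w|^2)$, $\tau_i=x_i/m_i$ and $P=\det\Sigma$. Direct computation gives $J\propto P(m)\prod_im_i$ and
$$D=a\sum_i(\tau_i-1-\log\tau_i)+(z-\Sigma(x)w)^*\Sigma(x)^{-1}(z-\Sigma(x)w).$$
Integrating over $w$ at fixed $m$ produces $(\pi/t)^l/P(x)$. By the Cauchy–Binet formula, each monomial of $P$ is a product of $l$ distinct variables. The remaining integral thus cancels $P(x)$ and leaves
$$C(t,\mu)\propto t^{-l}I_1^lI_0^{r-l},\qquad I_j=\int_0^\infty\tau^{-j-1}e^{-ta(\tau-1-\log\tau)}d\tau .$$
This does not depend on $\mu$, and it is finite exactly when $t>1/a$. By Lemma A.1 and Theorem 3.1, SNML is defined and exchangeable exactly for these weights. So polyhedrality cannot be dropped from Theorem 3.2(c), and lines cannot be allowed in Corollary 3.3(i) or (ii).

## Appendix

The proof passes through convex functions that need not be log-partition functions. Call $(A,\phi)$ a *regular pair* if $A$ and $\phi$ are conjugate closed convex functions with nonempty open domains $\Theta$ and $M$, on which they are real-analytic with positive definite Hessians. Each function then tends to infinity at the boundary of its domain, and the sublevel sets of $D$ in either variable are compact. Definition 3 applies to regular pairs. We write $F''[v]$ and $F'''[v]$ for directional derivatives along $v$.

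**Lemma A.1.** *A regular pair is balanced if and only if $W$ does not depend on $\mu$. This holds whenever $C(t,\cdot)$ is finite and constant for a sequence of weights $t\to\infty$.*

**Proof.** For smooth $f$ on $\Theta$, let $S_\varepsilon f=\sum_j\varepsilon^jS_jf$ be the formal expansion, as $\varepsilon\downarrow0$, of
$$(2\pi\varepsilon)^{-d/2}\int e^{-D(\mu,\theta)/\varepsilon}f(\theta)\,d\theta ,$$
with the integral cut off near $\theta=\nabla\phi(\mu)$. By Laplace's method, each $S_j$ is a linear differential operator followed by evaluation at $\nabla\phi(\mu)$, and the expansion may be differentiated termwise [see Hörmander, 1990, Section 7.7]. Integrating over $\mu$ instead defines $T_\varepsilon$, which takes functions on $M$ to formal series on $\Theta$. The leading terms are $S_0f=(f/J)\circ\nabla\phi$ and $T_0f=J\cdot(f\circ\nabla A)$.

Differentiation under the integral and integration by parts give
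$$S_\varepsilon(\theta_if)=(\partial_i\phi+\varepsilon\partial_i)S_\varepsilon f,\qquad S_\varepsilon\big((\partial_iA-\varepsilon\partial_i)f\big)=\mu_iS_\varepsilon f,$$
$$T_\varepsilon(\mu_if)=(\partial_iA+\varepsilon\partial_i)T_\varepsilon f,\qquad T_\varepsilon\big((\partial_i\phi-\varepsilon\partial_i)f\big)=\theta_iT_\varepsilon f .$$
Replace $\varepsilon$ by $-\varepsilon$ in the second line. It follows that $T_{-\varepsilon}S_\varepsilon$ commutes with multiplication by $\theta_i$ and with $\partial_iA-\varepsilon\partial_i$.

The coefficients of $T_{-\varepsilon}S_\varepsilon$ are differential operators. The first commutation relation makes them multiplications by functions, and the second makes those functions constant. Thus $T_{-\varepsilon}(S_\varepsilon J)=u(\varepsilon)J$, where $u$ is a constant series with $u(0)=1$. Also $T_{-\varepsilon}$ is injective, because $T_0$ is. Hence $S_\varepsilon J$ is independent of $\mu$ if and only if $(T_\varepsilon1)/J$ is independent of $\theta$.

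We now pass from series to volumes. Fix $\mu$ and put $\hat\theta=\nabla\phi(\mu)$. For a unit vector $\omega$, the function $y\mapsto\operatorname{sgn}(y)D(\mu,\hat\theta+y\omega)^{1/2}$ has positive derivative and maps its interval of definition onto $\mathbb R$. It is analytic jointly in $(y,\omega)$, and so is its inverse $R(s,\omega)$. Therefore
$$W(\mu,s^2)=\int_{S^{d-1}}\int_0^{R(s,\omega)}J(\hat\theta+y\omega)\,y^{d-1}\,dy\,d\omega,\qquad s\ge0,$$
extends to an analytic function of $s\in\mathbb R$. If its Taylor series at zero is $\sum_jw_js^j$, then
$$S_\varepsilon J(\mu)=(2\pi\varepsilon)^{-d/2}\sum_jw_j\Gamma(1+j/2)\varepsilon^{j/2}.$$
So $S_\varepsilon J(\mu)$ and $W(\mu,\cdot)$ determine each other. In the same way, $(T_\varepsilon1)(\theta)/J(\theta)$ and $V(\theta,\cdot)$ determine each other. This proves the equivalence.

Finally, if $C(t,\mu)$ is finite for some $t$, the cutoff changes $C(1/\varepsilon,\mu)$ by an exponentially small amount. Constancy of $C$ along a sequence $t\to\infty$ then makes $S_\varepsilon J$ constant. ∎

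For $\theta\in\Theta$, put $\|v\|_\theta=\inf\{s>0:\theta\pm v/s\in\Theta\}$. Let $g=\log J$.

**Lemma A.2.** *Let $(A,\phi)$ be a balanced regular pair.*

*(i) If $\Theta$ contains no line, there is a $\lambda\ge1$ such that, for all $\theta$ and $v$,*
$$\lambda^{-1}g''\preceq A''\preceq\lambda g'',\qquad\lambda^{-1}\|v\|_\theta^2\le A''(\theta)[v]\le\lambda\|v\|_\theta^2 .$$

*(ii) In general, $A$ is affinely equivalent to $A_0(\eta)+\frac12w^{\mathsf T}Q(\eta)^{-1}w$ on $\Theta_0\times\mathbb R^k$. Here $\Theta_0$ contains no line, $Q$ is affine and positive definite on $\Theta_0$, and $A_0$ belongs to a balanced regular pair. That pair has mean space $M_0=\{s:(s,0)\in M\}$, and $C(t)=(2\pi/t)^{k/2}C_0(t)$. If $k=d$, the term $A_0$ is absent and $C_0=1$.*

**Proof.** Balance says that, for every $t>0$,
$$\int_Me^{\theta\cdot t\mu-t\phi(\mu)}d\mu=C^*(t)\,e^{tA(\theta)+g(\theta)}.\tag{5}$$
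Give $\mu$ the log-concave density proportional to $e^{-tD(\mu,\theta)}$. By (5), the cumulants of $t\mu$ are the derivatives of $tA+g$. Its mean is $t\nabla A+\nabla g$, and its covariance is $H_t=tA''+g''$. Its mode is $t\nabla A$, where its density is $t^{-d}/(C^*(t)J)$.

A log-concave density with mean zero and identity covariance is at most $Ke^{-|x|/K}$, where $K$ depends only on $d$ [Kim and Samworth, 2016, Theorem 5(a)]. By Chebyshev's inequality, its maximum is bounded below. Hence its third moments and its mode are bounded, and its maximum lies between two positive constants. Standardizing $t\mu$ and enlarging $K$, we obtain
$$|(tA+g)'''[v]|\le KH_t[v]^{3/2},\qquad(\nabla g\cdot v)^2\le KH_t[v],\tag{6}$$
$$K^{-1}\le\frac{\det(tI+E(\theta))}{t^{2d}C^*(t)^2}\le K,\qquad E=(A'')^{-1}g''.\tag{7}$$
Letting $t\downarrow0$ shows that $g$ is convex and that (6) also holds at $t=0$. In particular, $e^{-g/K}$ is concave.

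*The kernel of $g''$.* Let $N$ be the space of directions of lines in $\Theta$. A positive concave function on a line is constant, so $g$ is constant along $N$.

Conversely, suppose $g''(\theta)[v]=0$. The function $y(s)=g''(\theta+sv)[v]$ satisfies $|y'|\le Ky^{3/2}$, so it vanishes identically. Along this line, (6) becomes $t|A'''[v]|\le Kt^{3/2}A''[v]^{3/2}$, which forces $A'''[v]=0$. A quadratic polynomial cannot diverge at a finite endpoint, so $v\in N$.

Thus $\ker g''(\theta)=N$ for every $\theta$, and $A$ is quadratic on each coset of $N$. The matrix $E(\theta)$ has exactly $d-\dim N$ nonzero eigenvalues, all positive. Compare (7) at $\theta$ with (7) at a fixed parameter. Taking $t=1$ bounds these eigenvalues above, and letting $t\downarrow0$ bounds their product below. They therefore lie in an interval $[1/\lambda,\lambda]$ that does not depend on $\theta$.

*Proof of (i).* Here $N=0$, and the first comparison has just been proved. For $v\ne0$, the function $y$ above satisfies $|(y^{-1/2})'|\le K/2$. If $y(0)<4/K^2$, then $y$, and hence $A''[v]$, is bounded on the part of the segment $|s|\le1$ that lies in $\Theta$. Then $A$ is bounded there, so $\theta\pm v\in\Theta$.

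Conversely, suppose $\theta\pm v\in\Theta$. Concavity and positivity of $e^{-g/K}$ give $|\nabla g(\theta+sv)\cdot v|\le2K$ for $|s|\le1/2$. Thus
$$4K\ge\int_0^{1/2}y(s)\,ds\ge\int_0^{1/2}\big(y(0)^{-1/2}+Ks/2\big)^{-2}ds,$$
which bounds $y(0)$ by a constant. The second comparison follows by homogeneity in $v$, after enlarging $\lambda$.

*Proof of (ii).* Choose coordinates $\theta=(\eta,w)$ with $N=\{\eta=0\}$. Then $\Theta=\Theta_0\times\mathbb R^k$, the function $g$ depends only on $\eta$, and
$$A=A_0(\eta)+\tfrac12(w-b(\eta))^{\mathsf T}Q(\eta)^{-1}(w-b(\eta))$$
for analytic $A_0$, $b$ and $Q$. Put
$$G(\eta,u)=\inf_w\,(A(\eta,w)-w\cdot u)=A_0(\eta)-b(\eta)\cdot u-\tfrac12u^{\mathsf T}Q(\eta)u .$$
The Hessian $G_{\eta\eta}$ is the Schur complement of $A_{ww}$ in $A''$, evaluated at the minimizer. So the nonzero eigenvalues of $E$ at that point are those of $G_{\eta\eta}^{-1}g_{\eta\eta}$, and
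$$0\prec G_{\eta\eta}(\eta,u)\preceq\lambda g_{\eta\eta}(\eta)\qquad\text{for all }u .$$
A bounded polynomial in $u$ is constant. Hence $b$ and $Q$ are affine, and $A_0''=G_{\eta\eta}\succ0$. Replacing $w-b(\eta)$ by $w$ gives the stated form.

For any function of that form, write $Q=Q_0+\sum_i\eta_iQ_i$ and $\sigma(u)=(\frac12u^{\mathsf T}Q_iu)_{i\ge1}$. Let $\phi_0$ be the conjugate of $A_0$. Then
$$\phi(s,u)=\phi_0(s+\sigma(u))+\tfrac12u^{\mathsf T}Q_0u .$$
In particular $\phi_0=\phi(\cdot,0)$, so $(A_0,\phi_0)$ is a regular pair with the stated mean space. Moreover,
$$\begin{gathered}D=D_0(s+\sigma(u),\eta)+\tfrac12(w-Qu)^{\mathsf T}Q^{-1}(w-Qu),\\ J=J_0(\det Q)^{-1/2},\qquad\big((A'')^{-1}\big)_{\eta\eta}=(A_0'')^{-1}.\end{gathered}\tag{8}$$
Gaussian integration over $w$, and separately over $u$, gives
$$C(t,(s,u))=(2\pi/t)^{k/2}C_0(t,s+\sigma(u)),\qquad C^*(t,(\eta,w))=(2\pi/t)^{k/2}C_0^*(t,\eta).\tag{9}$$
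By the second identity and uniqueness of Laplace transforms, the reduced pair is balanced. ∎

**Lemma A.3.** *Let a regular pair be balanced, and let $\Theta$ contain no line. Suppose that $\Theta$ is a polyhedron, or that its recession cone is polyhedral with nonempty interior. Then $C(t)<\infty$ for every $t>0$.*

**Proof.** In the first case, put $P=\Theta$ and $A_s=A$. In the second, translate so that $0\in\Theta$, let $P$ be the interior of the recession cone, and put $A_s(\theta)=A(s\theta)$. The domains $\Theta/s$ then decrease to $\overline P$ as $s\to\infty$. By Dini's theorem, their norms $\|v\|_\theta$ converge to that of $P$, uniformly for unit $v$ and for $\theta$ in compact subsets of $P$. All the $A_s$ have the same $W$ and satisfy Lemma A.2(i) with the same $\lambda$.

Write $P=\bigcap_i\{\ell_i>0\}$ with finitely many affine functions $\ell_i$, and let $\beta=-\sum_i\log\ell_i$. The norm of $P$ is $\max_i|\nabla\ell_i\cdot v|/\ell_i(\theta)$, and its square is comparable to $\beta''[v]$. So there is a $\lambda'$ such that, on any given compact subset of $P$,
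$$\beta''/\lambda'\preceq A_s''\preceq\lambda'\beta''\qquad\text{for all sufficiently large }s .$$

Fix $\theta_1\in P$ and put $\tau_i=\ell_i(\theta)/\ell_i(\theta_1)$. The Bregman divergence of $\beta$ from $\theta_1$ is $\sum_i(\tau_i-1-\log\tau_i)$. Let $P_\rho$ be the compact convex set on which it is at most $\lambda'\rho$. For large $s$, the Bregman divergence of $A_s$ from $\theta_1$ is at least $\rho$ on the boundary of $P_\rho$. Its $\rho$-sublevel set therefore lies in $P_\rho$. By the Cauchy–Binet formula,
$$W(\rho)\le(\lambda')^{d/2}\int_{P_\rho}\sqrt{\det\beta''}\,d\theta\le(\lambda')^{d/2}\sum_I\int_{P_\rho}\frac{|\det(\nabla\ell_i)_{i\in I}|}{\prod_{i\in I}\ell_i}\,d\theta ,$$
where $I$ runs over sets of $d$ indices. Change variables to $(\log\tau_i)_{i\in I}$ in each nonzero term. Each of these variables ranges over an interval of length $O(1+\rho)$. Thus $W(\rho)=O((1+\rho)^d)$, which proves the claim. ∎

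The next lemma is the main step. The Jeffreys posteriors form a Lévy process, and a volume estimate shows that the process needs at least $d$ jumps to enter the interior of $\Theta$.

**Lemma A.4.** *Let a regular pair be balanced. Suppose that $\Theta$ contains no line and that $C(t)<\infty$ for every $t>0$. Then $A$ is affinely equivalent to $-\sum_{i=1}^da_i\log\theta_i$ on $(0,\infty)^d$, with all $a_i>0$.*

**Proof.** Adding an affine function to $A$, assume $0\in M$ and $\phi(0)=0$. Let $Y_t=t\theta$, where $\theta$ has density $e^{-tD(0,\theta)}J(\theta)/C(t)$. Since $C$ does not depend on $\mu$,
$$\mathbb E\,e^{z\cdot Y_t}=e^{t\phi(z)},\qquad z\in M.\tag{10}$$
These laws are thus the marginals of a Lévy process. Below, $c$ denotes positive constants that do not depend on $t$.

*Step 1: $\Theta$ is a cone.* Because $\Theta$ contains no line, we can choose linear coordinates that are all bounded below on $\Theta$. An infinitely divisible law that is bounded below has no Gaussian part, no negative jumps, and finite variation [Sato, 1999, Theorem 24.7]. So $Y_t=t\theta_*+X_t$, where $X_t$ is the sum of the jumps. Their Lévy measure $\nu$ lies in the closed positive orthant and integrates $\min(1,|y|)$. Let $\Lambda$ be the closed convex cone generated by its support.

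For nonzero $y_1,\dots,y_j\in\operatorname{supp}\nu$ and $\delta>0$, we have
$$\Pr\big(|X_t-(y_1+\dots+y_j)|<\delta\big)\ge ct^j\qquad\text{for small }t.\tag{11}$$
Indeed, choose a cutoff below $\min_i|y_i|/2$. With probability at least $ct^j$, exactly $j$ jumps exceed the cutoff and they are close to $y_1,\dots,y_j$. The independent sum of the smaller jumps tends to zero in probability.

The support of $Y_1$ is $\overline\Theta$, so $\overline\Theta\subseteq\theta_*+\Lambda$. For $z$ in the positive orthant, dominated convergence gives $\int t(1-e^{-z\cdot y/t})\,\nu(dy)\to0$. Hence $X_t/t\to0$ in probability, and $\theta_*\in\overline\Theta$. By (11) with $j=1$, every nonzero point of $\operatorname{supp}\nu$ is a limit of points $t(\theta-\theta_*)$ with $t\to0$ and $\theta\in\Theta$. It is therefore a recession direction of $\overline\Theta$. So $\overline\Theta=\theta_*+\Lambda$. After a translation, $\Theta=\operatorname{int}\Lambda$ and $Y_t=X_t$.

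*Step 2: a formula for $J$.* Substituting $x=t\mu$ in (5) gives
$$t^dC^*(t)J(\theta)=e^{-tA(\theta)}\int e^{\theta\cdot x-t\phi(x/t)}dx .$$
As $t\downarrow0$, the function $t\phi(x/t)$ increases to the support function of $\Theta$ [Rockafellar, 1970, Theorems 8.5 and 13.3]. This is zero on the polar cone $\Lambda^\circ$ and infinite elsewhere. By dominated convergence,
$$J(\theta)=\kappa\int_{\Lambda^\circ}e^{\theta\cdot x}dx\tag{12}$$
for a constant $\kappa>0$. In particular, $J$ is homogeneous of degree $-d$. If $d=1$, we are done, so assume $d\ge2$.

*Step 3: $C(t)\ge ct^{-d}$ for small $t$.* Put $\theta_0=\nabla\phi(0)$ and $\ell(\theta)=-\nabla g(\theta_0)\cdot\theta$. By (12), $\nabla g(\theta_0)$ is the mean of a density on $\Lambda^\circ$. So $\ell>0$ on $\Lambda\setminus\{0\}$, and $B=\Theta\cap\{\ell=1\}$ is bounded.

Since $A''\preceq\lambda g''$, we have $D(0,\theta)\le\lambda(g(\theta)+\ell(\theta))+\text{const}$. Put $\varepsilon=\lambda t$, and integrate along rays using homogeneity:
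$$C(t)\ge c\int_{\Theta\cap\{\ell\le1\}}J^{1-\varepsilon}d\theta\ge\frac c\varepsilon\int_BJ(b)^{1-\varepsilon}db.\tag{13}$$

For $b\in B$, let $\operatorname{cap}(b)$ be the least $(d-1)$-dimensional volume of the part of $B$ in a closed half-space containing $b$. By Lemma A.2(i), $\Theta$ contains an ellipsoid centered at $b$ of volume $c/J(b)$. On this ellipsoid $0<\ell<2$, so its central section by $\{\ell=1\}$ has volume at least $c/J(b)$. Every half-space containing $b$ contains half of that section. Hence $J(b)\ge c/\operatorname{cap}(b)$.

Bárány and Larman [1988] proved that, for any convex body of dimension $d-1$ and all sufficiently small $\delta$,
$$\operatorname{vol}\{b:\operatorname{cap}(b)\le\delta\}\ge c\,\delta\,(\log(1/\delta))^{d-2}.$$
For an interval this is immediate. It follows that, for some $\delta_0>0$ and small $\varepsilon$,
$$\int_B\operatorname{cap}(b)^{\varepsilon-1}db=(1-\varepsilon)\int_0^\infty\delta^{\varepsilon-2}\operatorname{vol}\{\operatorname{cap}\le\delta\}\,d\delta\ge c\int_0^{\delta_0}\delta^{\varepsilon-1}(\log(1/\delta))^{d-2}d\delta\ge c\,\varepsilon^{1-d}.$$
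Together with (13), this proves the bound.

*Step 4: $\nu$ lies on $d$ rays.* The density of $Y_t$ at $y\in\Theta$ is at most $t^{-d}J(y/t)/C(t)=J(y)/C(t)$. By Step 3, each compact subset of $\Theta$ has probability $O(t^d)$. Comparing with (11), we see that no sum of fewer than $d$ nonzero points of $\operatorname{supp}\nu$ lies in $\Theta$.

Choose a basis $y_1,\dots,y_d$ in $\operatorname{supp}\nu$. Suppose that a nonzero $y_0\in\operatorname{supp}\nu$ lies on none of their rays, and take a nontrivial relation $\sum_{i=0}^d\alpha_iy_i=0$. Both signs occur among the $\alpha_i$, because $\Lambda$ contains no line. At least three of them are nonzero, because the rays are distinct. After an overall change of sign, the set $I=\{i:\alpha_i>0\}$ has at least two elements. For small $\delta>0$,
$$\sum_{i\notin I}y_i=\sum_{i\notin I}(1+\delta\alpha_i)y_i+\sum_{i\in I}\delta\alpha_iy_i .$$
The right side is a strictly positive combination of a spanning set in $\Lambda$, so it lies in $\Theta$. The left side has at most $d-1$ terms. This is a contradiction.

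*Step 5: conclusion.* Take the $d$ rays as coordinate axes, so that $\Theta=(0,\infty)^d$. The coordinates of $Y_t$ are independent. By (10), $\phi''$ is diagonal near zero, so $A''$ is diagonal on an open set, and everywhere by analyticity. Thus $A=\sum_iA_i(\theta_i)$. By (12), $\prod_iA_i''(\theta_i)=J^2$ is a constant multiple of $\prod_i\theta_i^{-2}$. Separating variables gives $A_i''=a_i/\theta_i^2$ with $a_i>0$. ∎

**Proof of Theorem 3.2.** We show that (a) ⇔ (b), that (c) ⇒ (a) ⇒ (d), and that (d) implies both (a) and (c).

(a) ⇔ (b): This is Theorem 3.1.

(c) ⇒ (a): By Theorem 3.1 the family is balanced. In Lemma A.2(ii), the set $\Theta_0$ is a polyhedron containing no line. Lemma A.3 gives $C_0(t)<\infty$, and hence $C(t)<\infty$, for every $t>0$. Apply Theorem 3.1 again.

(a) ⇒ (d): The family is balanced and every $C(t)$ is finite. Apply Lemma A.4 to the reduced pair of Lemma A.2(ii). This gives (2), with $Q$ affine and positive definite on the open orthant. Letting $\eta\to0$, and letting one coordinate tend to infinity, shows that all the $Q_i$ are positive semidefinite. Their sum is $Q(1,\dots,1)$, which is positive definite.

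(d) ⇒ (a) and (c): The domain is a polyhedron. For $A_0=-\sum_ia_i\log\eta_i$ and $s\in(-\infty,0)^r$, put $\tau_i=-s_i\eta_i/a_i$. Then
$$D_0=\sum_ia_i(\tau_i-1-\log\tau_i),\qquad J_0\,d\eta=\prod_i\sqrt{a_i}\,\frac{d\tau_i}{\tau_i}.$$
The gamma integral and (9) give (4) for every $\mu$ and every $t>0$. Lemma A.1 and Theorem 3.1 finish the proof. ∎

**Proof of Corollary 3.3.** The family is balanced, so we may pass to the reduced pair of Lemma A.2(ii). If $k=d$, the family is Gaussian and there is nothing to prove.

Otherwise, we claim that the recession cone of $\Theta_0$ consists exactly of those $v$ with $\sup_{s\in M_0}v\cdot s<\infty$. This supremum is the limiting slope of $A_0$ in direction $v$, so its finiteness makes $v$ a recession direction. Conversely, if $v$ is a recession direction, then $\|v\|_{\eta+yv}\le1/y$ for $y>0$. Lemma A.2(i) gives $A_0''(\eta+yv)[v]\le\lambda/y^2$, so the limiting slope is finite. This proves the claim. By Rockafellar [1970, Corollary 14.2.1], the closed recession cones of $\Theta_0$ and $M_0$ are polar to each other.

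(i) The recession cone of $M_0$ is a linear section of that of $M$, so it is polyhedral and contains no line. Its polar is polyhedral with nonempty interior. Lemma A.3 makes every $C(t)$ finite, and Theorems 3.1 and 3.2 apply.

(ii) By (i) we have a normal form, whose mean space is $\{(s,u):s_i+\frac12u^{\mathsf T}Q_iu<0\text{ for all }i\}$. Its projection on $(s_i,u)$ is a polyhedron only if $Q_i=0$. The absence of lines then forces $k=0$.

(iii) If $k<d$, then $M_0$ is the whole space, so $\Theta_0$ is bounded. Choose $t_1$ with $C_0(t_1)<\infty$. For $t\ge t_1$, define $Y_t$ for the reduced pair as in (10). The moment generating function $f_t$ of its first coordinate is entire of exponential type, and (10) gives $f_t'/f_t=(t/t_1)f_{t_1}'/f_{t_1}$. The residue at a zero of $f_{t_1}$ would have to be a positive integer for every $t\ge t_1$, which is impossible. So $f_{t_1}$ has no zeros, and Hadamard's theorem gives $f_{t_1}(z)=e^{\alpha z}$. This contradicts the fact that $Y_{t_1}$ has a density. ∎

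**Proof of Theorem 3.4.** (i) The case $r=0$ is Gaussian, so let $r\ge1$ and $a_j\ge k+2$ for all $j$. The function
$$F(\eta)=(\det Q(\eta))^{1/2}\prod_j\eta_j^{-a_j}$$
is holomorphic where all $\operatorname{Re}\eta_j>0$, because $\operatorname{Re}Q(\eta)$ is positive definite there. The first factor is $O(\prod_j(1+|\eta_j|)^{k/2})$. So
$$f(s)=(2\pi)^{-r}\int_{\mathbb R^r}e^{s\cdot(\xi+iy)}F(\xi+iy)\,dy$$
converges absolutely, is real and continuous, and does not depend on $\xi\in(0,\infty)^r$. Letting $\xi_j\to\infty$ shows that $f(s)=0$ if $s_j\le0$. By Fourier inversion, $\int e^{-\eta\cdot s}f(s)\,ds=F(\eta)$.

For $s$ in the open orthant, choose $\xi_j=a_j/s_j$ and rescale $y_j$ by $\xi_j/\sqrt{a_j}$. Then $f(s)$ is a positive multiple of
$$\int_{\mathbb R^r}\prod_j\frac{e^{i\sqrt{a_j}\,y_j}}{(1+iy_j/\sqrt{a_j})^{a_j}}\;\det\Big(I+i\sum_j\frac{y_j}{\sqrt{a_j}}R_j\Big)^{1/2}dy,$$
where $R_j=\xi_jQ(\xi)^{-1/2}Q_jQ(\xi)^{-1/2}$. These matrices satisfy $R_j\succeq0$ and $\sum_jR_j\preceq I$. The integrand is therefore dominated by the integrable function
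$$\prod_j\Big(1+\frac{y_j^2}{k+2}\Big)^{-(k+2)/2}(1+y_j^2)^{k/4}.$$
As $\min_ja_j\to\infty$, the integrand tends to $e^{-|y|^2/2}$ for each $y$, uniformly over all such $R_j$. Hence $f>0$ on the open orthant once $\min_ja_j\ge a_*(r,k)$.

Now define
$$h(-s,u)=(2\pi)^{-k/2}f(s-\sigma(u))\,e^{-u^{\mathsf T}Q_0u/2}.$$
Integrating $h(-s,u)\,e^{-\eta\cdot s+w\cdot u}$ first over $s$ and then over $u$ gives the exponential of (2). Since (2) diverges at the boundary of its domain, convexity shows that this domain is the whole natural parameter space. The family is therefore regular.

(ii) The listed operations are affine equivalences. Conversely, an equivalence maps one domain onto the other and preserves the directions of lines. It therefore has the form $(\eta,w)\mapsto(T\eta,Bw+b(\eta))$, where $T$ is a permutation combined with a positive rescaling. Comparing the Hessians in $w$ gives $Q'(T\eta)=BQ(\eta)B^{\mathsf T}$, where $Q'$ belongs to the second normal form. Comparing the Schur complements, which are $\operatorname{diag}(a_i/\eta_i^2)$, shows that the shapes agree up to the same permutation. ∎
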